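\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithmic}
\usepackage{algorithm}
\floatname{algorithm}{Procedure}

\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\DTC}{\operatorname{DTC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tp}{^{\intercal}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{On logistic conditionals for sampling dense Ising models at any temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every Ising distribution on $d$ spins whose interaction matrix has squared Frobenius norm $F\le d$ is within Kullback--Leibler divergence $\frac F2\log(4d/F)$ of a distribution with logistic conditionals. There is no high-temperature assumption. The parameters are explicit, the components are visited in random order, and the constant $\frac12$ is optimal as $F$ and $d/F$ grow. The construction gives a sampler and an estimator of the normalizing constant whose cost is $(4d/F)^{F/2}$ times a polynomial. Under the randomized exponential time hypothesis, no such estimator can have an exponent of smaller order in $F$. With polynomial predictors, we obtain polynomial-time samplers for dense interactions of higher order at every fixed temperature. We also give a spectral condition under which the divergence tends to zero, and we bound the error of the naive mean-field approximation by $\frac F2\log(4ed/F)$, which is the optimal order.
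\end{abstract}

\section{Introduction}
Binary distributions that are known only up to a constant occur in statistical physics, Bayesian model choice and combinatorial optimization. The basic example is the Ising distribution on $\Sp^d:=\{-1,1\}^d$,
\begin{equation}\label{eq:ising}
\pi(x)=Z^{-1}\exp\left(\tfrac12x\tp Jx+h\tp x\right),
\end{equation}
where $J$ is symmetric with zero diagonal. At low temperature $\pi$ may have several modes, and single-site Markov chains need exponential time to move between them even if all interactions are equal \citep{levin}. An independent Metropolis--Hastings sampler can jump between modes directly. It draws $y$ from a proposal $q$ and moves from $x$ to $y$ with probability
\begin{equation}\label{eq:acc}
\min\{1,\ \pi(y)q(x)/[\pi(x)q(y)]\}.
\end{equation}
For this to work, $q$ must be easy to sample and to evaluate, and it must cover all modes of $\pi$. Coverage is measured by $\KL(\pi\|q):=\E_\pi\log(\pi/q)$, which also governs the sample size needed in importance sampling \citep{chatterjee}.

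\citet{schaefer} and \citet{schaeferchopin} advocate proposals in which each component is a logistic regression on its predecessors. \citet{schaefer} links this family to the Ising distribution through an expansion of \citet{cox}, and points out that the expansion deteriorates when the dependence is strong. The same family has since been used as a one-layer autoregressive network \citep{wuwangzhang,trinquier}. Its relation to the exact conditionals is studied by \citet{biazzo}, its behaviour on the Curie--Weiss model by \citet{delbono}, and the choice of the order of the components by \citet{biswal}. We know of no general bound on its error in the multimodal regime, which is where an independent proposal is most needed.

This paper determines the worst-case error in terms of $d$ and $F:=\sum_{i,j}J_{ij}^2$. For every Ising distribution with $0<F\le d$, there are an order and a logistic conditionals distribution $q$ such that
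\begin{equation}\label{eq:main}
\KL(\pi\|q)\le\frac F2\log\frac{4d}F .
\end{equation}
No fitting is required: we pick the order at random and rescale the entries of $J$. In the worst case, fitting cannot improve the leading term when $F$ and $d/F$ are large. For dense models, where $|J_{ij}|\le\beta/d$, we have $F\le\beta^2$. The divergence is then $O(\log d)$ for every fixed $\beta$, and the independent sampler, started from its proposal, reaches any fixed accuracy in polynomial time.

The argument uses no spectral decomposition, so it extends to interactions of higher order. It also applies to the naive mean-field approximation of $\log Z$, where it replaces the error bound $O(\sqrt{dF})$ of \citet{augeri} by one of the optimal order $F\log(d/F)$.

Section~\ref{sec:prelim} fixes notation and expresses the divergence through the full conditionals of $\pi$. Section~\ref{sec:random} proves \eqref{eq:main}, its extension to higher order, the matching lower bound and the mean-field bound. Section~\ref{sec:weak} treats weak interactions, where the divergence can tend to zero. Section~\ref{sec:sampling} derives sampling algorithms and a conditional lower bound on the cost of any algorithm. Related work is discussed next to the statements it concerns.

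\section{Preliminaries on Gibbs distributions}\label{sec:prelim}
We code binary variables by $\pm1$; the substitution $\gamma=(1+x)/2$ recovers the coding by $0$ and $1$. We write $H$ for entropy, $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the spectral norm. Logarithms are natural. Unless stated otherwise, expectations refer to $X\sim\pi$.

\subsection{Interactions}
A function $f\colon\Sp^d\to\R$ has a unique multilinear expansion $f(x)=\sum_If_I\prod_{i\in I}x_i$, which defines $f$ on all of $\R^d$. We write $\partial_I$ for the mixed partial derivative in the variables indexed by $I$. Thus $\partial_if$ is half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$.

\begin{definition}
The \emph{Gibbs distribution} of $f$ is $\pi(x)=Z^{-1}\exp f(x)$. Its \emph{local fields} are $b_k:=\partial_kf$, and its \emph{interaction strengths} are
\[
F_s:=\max_{x\in\Sp^d}\ \sum_{|I|=s}[\partial_If(x)]^2,\qquad s\ge2 .
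\]
We call $f$ \emph{$\beta$-dense} if $|f_I|\le\beta d^{1-|I|}$ whenever $|I|\ge2$.
\end{definition}

The linear terms of a $\beta$-dense function are unrestricted. The field $b_k$ does not depend on $x_k$, and $\E(X_k\mid X_{-k})=\tanh b_k(X)$. For the Ising distribution we have $b(x)=h+Jx$, $F_2=F/2$ and $F_s=0$ for $s\geq3$.

\subsection{Conditionals and divergence}
\begin{definition}
Fix an order of the components, and let the \emph{predictor} $\ell_k$ be a function of the components preceding $k$. This defines the distribution
\[
q(x)=\prod_{k=1}^d\frac{\exp[x_k\ell_k(x)]}{2\cosh\ell_k(x)} .
\]
We say that $q$ has \emph{logistic conditionals} if all predictors are affine.
\end{definition}

For a given order, the logistic conditionals family has $d(d+1)/2$ parameters. A single spin with field $b$ has mean $\tanh b$, and its divergence from a spin with field $c$ is
\[
\Delta(b,c):=\log\cosh c-\log\cosh b-(c-b)\tanh b .
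\]
The second derivative of $\log\cosh$ is at most one, and field zero gives the uniform distribution. Hence
\begin{equation}\label{eq:delta}
0\le\Delta(b,c)\le\tfrac12(b-c)^2,\qquad\Delta(b,0)\le\log2 .
\end{equation}
The \emph{dual total correlation} of \citet{han} is $\DTC(\pi):=H(X)-\sum_kH(X_k\mid X_{-k})$. It is non-negative by the chain rule, because conditioning reduces entropy.

\begin{lemma}\label{lem:identity}
For every order and all predictors,
\[
\KL(\pi\|q)+\DTC(\pi)=\sum_{k=1}^d\E\,\Delta\big(b_k(X),\ell_k(X)\big).
\]
\end{lemma}
\begin{proof}
By definition,
\begin{equation}\label{eq:cross}
\KL(\pi\|q)=\sum_k\E[\log(2\cosh\ell_k)-X_k\ell_k]-H(X).
\end{equation}
Since $\ell_k$ does not depend on $X_k$, we may replace $X_k$ by $\tanh b_k$ in the $k$th term. Subtracting $H(X_k\mid X_{-k})=\E[\log(2\cosh b_k)-b_k\tanh b_k]$ from that term leaves $\E\,\Delta(b_k,\ell_k)$.
\end{proof}

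The lemma allows us to avoid the intractable marginals of $\pi$. It is enough to estimate each local field from the components drawn so far.

\section{Logistic conditionals in random order}\label{sec:random}
In a random order, the predecessors of a component form a random sample of all components. Weighting them by the inverse sampling fraction gives an unbiased estimate of the local field, whichever mode the configuration belongs to.

\begin{definition}
Let $\tau\in(0,1]$, and let $U_1,\dots,U_d$ be independent and uniform on $(0,1)$. We denote by $q_U$ the distribution which visits the components by increasing $U_k$ and has the predictors
\[
\ell_k(x):=\begin{cases}b_k(\hat x^{k})&\text{if }U_k\ge\tau,\\ 0&\text{if }U_k<\tau,\end{cases}
\qquad\text{where}\quad \hat x^{k}_j:=\frac{x_j\,\mathbf 1\{U_j<U_k\}}{U_k}.
\]
\end{definition}

In the Ising case $q_U$ has logistic conditionals, and Procedure~\ref{proc} draws from it and evaluates it in $O(d^2)$ operations. In general the predictors are polynomials of lower degree than $f$.

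\begin{algorithm}[ht]
\caption{Drawing a proposal for the Ising distribution}\label{proc}
\begin{algorithmic}
\STATE draw $U_1,\dots,U_d$ uniformly from $(0,1)$ and set $p\gets1$
\FOR{$k$ in order of increasing $U_k$}
\STATE $\ell\gets h_k+U_k^{-1}\sum_{j:\,U_j<U_k}J_{kj}x_j$ if $U_k\ge\tau$, and $\ell\gets0$ otherwise
\STATE draw $x_k\in\Sp$ with mean $\tanh\ell$
\STATE $p\gets p\cdot(1+x_k\tanh\ell)/2$
\ENDFOR
\RETURN $x$ and $p=q_U(x)$
\end{algorithmic}
\end{algorithm}

Estimating local fields from a random sample is the idea behind the approximation schemes of \citet{arora} for dense optimization problems, and Procedure~\ref{proc} resembles a positive-temperature version of the greedy algorithm of \citet{mathieu}. Averaging entropies over a random order goes back at least to \citet{radhakrishnan}. \citet{alimohammadi} use a random order to bound the divergence of a sequential proposal for perfect matchings.

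\subsection{The upper bound}
\begin{theorem}\label{thm:upper}
For every Gibbs distribution and every $\tau\in(0,1]$,
\[
\E_U\KL(\pi\|q_U)+\DTC(\pi)\le\Lambda_\tau(f):=d\tau\log2+\frac12\sum_{s\ge2}sF_s\int_\tau^1\Big(\frac{1-t}t\Big)^{s-1}dt .
\]
In particular, the following bounds hold.
\begin{enumerate}
\item[(i)] For an Ising distribution with $0<F\le d$ and $\tau=F/d$, we have $\Lambda_\tau(f)\le\frac F2\log(4d/F)$.
\item[(ii)] For a $\beta$-dense $f$ and $\tau=1/d$, we have $\Lambda_\tau(f)\le1+4\beta^2(1+\log d)$.
\end{enumerate}
\end{theorem}

Some value of $U$ does at least as well as the average, so (i) implies \eqref{eq:main}. The proof rests on one variance computation.

\begin{lemma}\label{lem:variance}
For $x\in\Sp^d$ and $t\in(0,1)$,
\[
\E_U\big([b_k(\hat x^k)-b_k(x)]^2\mid U_k=t\big)=\sum_{I\ni k,\ |I|\ge2}\Big(\frac{1-t}t\Big)^{|I|-1}[\partial_If(x)]^2 .
\]
\end{lemma}
\begin{proof}
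Given $U_k=t$, the errors $\eta_j:=\hat x_j^k-x_j$ for $j\ne k$ are independent, with mean zero and variance $(1-t)/t$. By multilinearity,
\[
b_k(\hat x^k)-b_k(x)=\sum_{I\ni k,\ |I|\ge2}\partial_If(x)\prod_{j\in I\setminus\{k\}}\eta_j ,
\]
and the products belonging to distinct sets $I$ are orthogonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:identity} for fixed $U$ and then average over $U$, which is independent of $X\sim\pi$. By \eqref{eq:delta}, the components with $U_k<\tau$ contribute at most $d\tau\log2$. For the others, use the quadratic bound in \eqref{eq:delta} and Lemma~\ref{lem:variance}. In the sum over $k$, a set $I$ of size $s$ is counted $s$ times. This gives $\Lambda_\tau(f)$.

In case (i), $\Lambda_\tau(f)\le F\log2+\frac F2\log(d/F)$, which is the claim. In case (ii), for $|I|=s\ge2$,
\[
|\partial_If(x)|\le\sum_{j\ge0}\binom dj\beta d^{1-s-j}\le e\beta d^{1-s},\qquad\text{so that}\quad F_s\le\frac{e^2\beta^2d^{2-s}}{s!}.
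\]
The integral is at most $\log d$ for $s=2$ and at most $d^{s-2}/(s-2)$ for $s\ge3$. It remains to note that $\sum_{s\ge3}s/[(s-2)s!]<1$ and $e^2/2<4$.
\end{proof}

For a given order, component-wise logistic regression on the population $\pi$ minimizes $\KL(\pi\|q)$ over the logistic conditionals family. The bound (i) therefore also holds, on average over the order, for the fitted family.

\subsection{Lower bounds}
A \emph{Curie--Weiss block} of size $n$ and inverse temperature $\beta$ is the Ising distribution on $\Sp^n$ with $h=0$ and $J_{ij}=\beta/n$ for $i\neq j$. It has $F\le\beta^2$.

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ there are $\beta\in(1,1+\varepsilon)$ and $n_0$ with the following property. Let $\pi$ consist of $p$ independent Curie--Weiss blocks of size $n\ge n_0$ and inverse temperature $\beta$, together with any number of independent uniform components. Then
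\[
\KL(\pi\|q)\ge(\tfrac12-\varepsilon)\,p\log n
\]
for every $q$ with logistic conditionals, in any order.
\end{theorem}

We first bound the cost of a single regression. Let $\bar S_i$ be the average of $i$ independent spins with field $y$, and put $\varphi_i(y):=\inf_{\alpha\in\R}\E\,\Delta(y,\alpha\bar S_i)$. This function is even and non-negative.

\begin{lemma}\label{lem:slope}
Let $\beta>1$, let $m>0$ solve $m=\tanh(\beta m)$, and put $y_*:=\beta m$. Then
\[
\liminf_{i\to\infty,\ y\to y_*}i\,\varphi_i(y)\ge\tfrac12\beta^2(1-m^2)^2 .
\]
\end{lemma}
\begin{proof}
It suffices to consider sequences $i\to\infty$, $y\to y_*$ and $\alpha$ along which $i\,\E\,\Delta(y,\alpha\bar S_i)$ is bounded. Then $\alpha\bar S_i\to y_*$ and $\bar S_i\to m$ in probability, so $\alpha\to\beta$. Taylor's formula gives
\[
i\,\Delta(y,\alpha\bar S_i)=\big[\tfrac12(1-m^2)+o_P(1)\big]\big[\alpha\sqrt i\,(\bar S_i-\tanh y)+c_i\big]^2
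\]
with deterministic $c_i$. Pass to a subsequence along which $c_i\to c\in[-\infty,\infty]$. By the central limit theorem and Fatou's lemma, the lower limit of the expectation is at least $\frac12(1-m^2)[\beta^2(1-m^2)+c^2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Writing the exponential of a square as a Gaussian integral shows that the spins of a block are independent given a common field $Y$. The density of $Y$ is proportional to $\exp(-n[y^2/(2\beta)-\log\cosh y])$. The function in brackets has its global minima at $\pm y_*$, and they are non-degenerate because $\beta(1-m^2)<1$. Laplace's method gives $\E(|Y|-y_*)^2=O(1/n)$.

Let $I_n$ be the mutual information between $Y$ and the block. It is at most the expected divergence of the conditional law of the block from any fixed distribution. We take the equal mixture of the two product distributions with fields $\pm y_*$ and obtain from \eqref{eq:delta}
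\[
I_n\le\log2+\tfrac n2\,\E(|Y|-y_*)^2=O(1).
\]
The entropy of a block is $nH(X_1\mid Y)+I_n$.

Now consider the $k$th term of \eqref{eq:cross}. For a uniform component it is at least the entropy $\log2$ of that component. Otherwise, suppose that $k$ is preceded by $i$ members of its own block. The term is convex in $\ell_k$. It is unchanged if we permute these $i$ arguments of $\ell_k$, if we negate all arguments outside the block, or if we replace $\ell_k(x)$ by $-\ell_k(-x)$. Averaging over these symmetries does not increase the term, and it turns an affine predictor into $\alpha\bar S_i$, or into $0$ if $i=0$. Conditioning on $Y$, we see that the term is at least $H(X_1\mid Y)+\E\varphi_i(Y)$, where we set $\varphi_0:=0$. Therefore
\[
\KL(\pi\|q)\ge p\Big[\sum_{i=1}^{n-1}\E\varphi_i(Y)-I_n\Big]\ge p\big[\tfrac12\beta^2(1-m^2)^2-o(1)\big]\log n
\]
as $n\to\infty$, by Lemma~\ref{lem:slope} and because $|Y|\to y_*$ in probability. Finally, $m\to0$ as $\beta\downarrow1$.
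\end{proof}

\begin{corollary}\label{cor:minimax}
Let $R(d,F)$ be the supremum, over Ising distributions on $\Sp^d$ with $\sum_{i,j}J_{ij}^2\le F$, of the infimum of $\KL(\pi\|q)$ over all orders and all $q$ with logistic conditionals. If $F\to\infty$ and $d/F\to\infty$, then
\[
R(d,F)=\big(\tfrac12+o(1)\big)F\log(d/F).
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:upper}(i) with Theorem~\ref{thm:lower} for $p=\lfloor F/\beta^2\rfloor$ and $n=\lfloor d/p\rfloor$.
\end{proof}

The next result shows that \eqref{eq:main} can fail badly if the order is prescribed.

\begin{proposition}\label{prop:order}
There are Ising distributions with $d\to\infty$ and $\max_{i,j}|J_{ij}|=O(1/d)$, and an order of their components, such that every $q$ with logistic conditionals in this order has $\KL(\pi\|q)\ge cd$ for a constant $c>0$.
\end{proposition}
\begin{proof}
Take four groups of $n$ spins with sums $M_1,\dots,M_4$, and let
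\[
f=(M_1^2+M_2^2)/n+\gamma\,[M_3(2M_1+M_2)+M_4(2M_1-M_2)]/n .
\]
Let $m>0$ solve $m=\tanh(2m)$. For $\gamma=0$, the first two groups are Curie--Weiss blocks, and the probability that $|M_1|/n$ or $|M_2|/n$ differs from $m$ by more than $m/10$ is exponentially small. The last term changes probabilities by a factor of at most $e^{12\gamma n}$, so this remains true for a small fixed $\gamma>0$.

Given $Y:=\gamma(2M_1+M_2)/n$, the spins of group 3 are independent with field $Y$. Negating group 2 and exchanging groups 3 and 4 preserves $f$. Hence $|Y|/(\gamma m)$ lies in each of the intervals $[0.7,1.3]$ and $[2.7,3.3]$ with probability tending to $\frac12$.

Put group 3 first in the order. The divergence is at least that between the marginals on this group. The marginal of $\pi$ is exchangeable and invariant under negation, so the averaging argument of the previous proof gives
\[
\KL(\pi\|q)\ge\sum_{i=1}^{n-1}\inf_\alpha\E\,\Delta(Y,\alpha\bar S_i)-H(Y),\qquad H(Y)\le2\log(n+1).
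\]
If the infimum tended to zero along a sequence with $i,n\to\infty$, there would be constants $\alpha$ with $\alpha-Y/\tanh Y\to0$ in probability. This is impossible, since $y/\tanh y$ is strictly increasing in $|y|$.
\end{proof}

\subsection{The mean-field approximation}
For $m\in[-1,1]^d$, let $H(m)$ be the entropy of the product distribution with mean $m$. The naive mean-field approximation replaces $\log Z$ by the lower bound $\max_m[f(m)+H(m)]$. For Ising distributions, its error was bounded by \citet{basak} and then, with increasing precision, by $O(d^{2/3}F^{1/3})$ \citep{jain} and $O(\sqrt{dF})$ \citep{augeri}. \citet{eldan} gives bounds in terms of other spectral quantities, including the rank. The use of dual total correlation in this context is due to \citet{austin}.

\begin{corollary}\label{cor:meanfield}
For every Ising distribution with $0<F\le d$,
\[
\log Z-\max_{m\in[-1,1]^d}[f(m)+H(m)]\le\frac F2\log\frac{4ed}F .
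\]
\end{corollary}
\begin{proof}
Put $m_k:=\tanh b_k(X)$ and $\xi:=X-m$. Since $\log Z=\E f(X)+H(X)$ and $\E H(m)=\sum_kH(X_k\mid X_{-k})$,
\[
\log Z-\E[f(m)+H(m)]=\DTC(\pi)+\E[f(X)-f(m)].
\]
We have $f(X)-f(m)=\xi\tp(h+\frac12JX)+\frac12\xi\tp Jm$. The first term has mean zero, because $\xi_k$ is orthogonal to all functions of $X_{-k}$. For the same reason, $\E(\xi_km_j)=\E[(1-m_k^2)\partial_km_j]$, and $|\partial_km_j|\le|J_{kj}|$. Thus $\E[f(X)-f(m)]\le F/2$. Theorem~\ref{thm:upper}(i) bounds $\DTC(\pi)$.
\end{proof}

The order of this bound is optimal. For a Curie--Weiss block with $\beta=1$, we have $f(m)\le|m|^2/2$ and $H(m)\le n\log2-|m|^2/2$, so the mean-field value is $n\log2$. By Stirling's formula, each possible spin sum of absolute value at most $n^{3/4}$ contributes at least $c\,2^nn^{-1/2}$ to $Z$. Hence $p$ independent blocks have $F\le p$ and an error of at least $\frac p4\log(d/p)-O(p)$.

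\section{Logistic conditionals for weak interactions}\label{sec:weak}
At high temperature, other predictors do much better, and they work in any order. For an Ising distribution, put $r_k:=\sum_jJ_{kj}^2$ and $r:=\max_kr_k$.

\begin{definition}
Let $\delta\in(0,1]$. We call $J$ \emph{$\delta$-weak} if $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\delta$, or if the matrix $(|J_{ij}|)$ has spectral norm at most $1-\delta$.
\end{definition}

Either condition implies $\|J\|\le1-\delta$ and passes to principal submatrices. For $\delta$-weak $J$, every $h$ and every function $g$, the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\delta\Var g(X)\le\sum_i\E\Var(g(X)\mid X_{-i})\le\sum_i\E[\partial_ig(X)]^2
\end{equation}
holds. This is proved by \citet{ekz} under the first condition and by \citet{wu} under the second.

\begin{theorem}\label{thm:weak}
If $J$ is $\delta$-weak, then for every $h$ and every order there is a $q$ with logistic conditionals such that $\KL(\pi\|q)\le\frac92\delta^{-4}\,rF$.
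\end{theorem}

As in \citet{cox}, the idea is a Taylor expansion, which we centre at the mean local fields $\bar b:=\E b(X)$. Put $v_l:=1-\tanh^2\bar b_l$ and $V:=\operatorname{diag}(v)$, and define the remainders
\[
\rho_l:=g_l(b_l),\qquad g_l(b):=\tanh b-\tanh\bar b_l-v_l(b-\bar b_l).
\]

\begin{lemma}\label{lem:remainder}
If $J$ is $\delta$-weak, then $\Var(\theta\tp\rho)\le4r|\theta|^2/\delta^2$ for all $\theta\in\R^d$.
\end{lemma}
\begin{proof}
Since $|g_l''|\le1$, we have $\partial_i\rho_l=J_{li}\,g_l'(b_l)+e_{li}$ with $|e_{li}|\le J_{li}^2$. Moreover, $\E[g_l'(b_l)]^2\le\Var b_l\le r/\delta$ by \eqref{eq:poincare}. The absolute row and column sums of $(e_{li})$ are at most $r$, and so is its spectral norm. As $r\le\|J\|^2\le1$,
\[
\Big(\sum_i\E[\partial_i(\theta\tp\rho)]^2\Big)^{1/2}\le\|J\|\sqrt{r/\delta}\,|\theta|+r|\theta|\le2\sqrt{r/\delta}\,|\theta| .
\]
A second application of \eqref{eq:poincare} gives the claim.
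\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Number the components in the given order. Fix $k$, and let $P:=\{1,\dots,k-1\}$ and $N:=\{k,\dots,d\}$. Let $L_k$ be the exact predictor, defined by $\tanh L_k=\E(X_k\mid X_P)$.

For fixed $x_P$ and $t\in[-1,1]$, put $\psi(t):=\log\sum_{x_{k+1:d}}\exp f(x_P,t,x_{k+1:d})$. Then $L_k=[\psi(1)-\psi(-1)]/2$, while $\E(b_k\mid X_P)$ is a convex combination of $\psi'(1)$ and $\psi'(-1)$. The derivative $\psi''(t)$ is the variance of $b_k$ under an Ising distribution on the components after $k$. By \eqref{eq:poincare} it lies in $[0,r_k/\delta]$, and so
\begin{equation}\label{eq:exact}
|L_k-\E(b_k\mid X_P)|\le r_k/\delta .
\end{equation}

Write a tilde for centred variables, and let $\mu:=\E(\tilde X_N\mid X_P)$. For $l\in N$ we have $\E(X_l\mid X_P)=\E(\tanh b_l\mid X_P)$, which gives
\[
\mu=V_{NN}(J_{NN}\,\mu+J_{NP}\tilde X_P)+\E(\tilde\rho_N\mid X_P).
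\]
Put $\theta\tp:=J_{kN}(I-V_{NN}J_{NN})^{-1}$, so that $|\theta|\le\sqrt{r_k}/\delta$. Solving for $\mu$, we find
\[
\E(b_k\mid X_P)=\ell_k+\E(\theta\tp\tilde\rho_N\mid X_P),\qquad
\ell_k:=\bar b_k+(J_{kP}+\theta\tp V_{NN}J_{NP})\tilde X_P .
\]
The predictor $\ell_k$ is affine. Lemma~\ref{lem:remainder} and \eqref{eq:exact} give $\E(L_k-\ell_k)^2\le9rr_k/\delta^4$. By the chain rule, $\KL(\pi\|q)=\sum_k\E\,\Delta(L_k,\ell_k)$, and \eqref{eq:delta} completes the proof.
\end{proof}

The theorem has two consequences.
\begin{itemize}
\item The stationary acceptance rate of \eqref{eq:acc} is one minus the total variation distance between $\pi\otimes q$ and $q\otimes\pi$. By Pinsker's inequality it is at least $1-3\delta^{-2}\sqrt{rF}$. For example, let $J$ be $\beta/\nu$ times the adjacency matrix of a $\nu$-regular graph, with fixed $|\beta|<1$. The rate then tends to one as soon as $\nu/\sqrt d\to\infty$.
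\item Among models with $r\to0$, there is a threshold at $F=1$. If $F$ stays below a constant smaller than one, then $J$ is $(1-\sqrt F)$-weak and the best divergence tends to zero. For any bound on $F$ that exceeds one, Theorem~\ref{thm:lower} with $p=1$ gives models for which it grows like $\log d$.
\end{itemize}

\section{Sampling from Gibbs distributions}\label{sec:sampling}
We return to a general $f$ and suppose that we know $\tau$ and a number $\Lambda\ge\Lambda_\tau(f)$, as in cases (i) and (ii) of Theorem~\ref{thm:upper}. We treat $U$ as part of the state. Let $\bar\pi$ be the law of $(U,X)$ when $X\sim\pi$ is independent of $U$, and let $\bar q$ be its law when $X\sim q_U$. The density of $\bar\pi$ with respect to $\bar q$ is $w(u,x):=\pi(x)/q_u(x)$.

By Theorem~\ref{thm:upper}, $\E_{\bar\pi}\log w\le\Lambda$. The negative part satisfies $\E_{\bar\pi}(\log w)_-=\E_{\bar q}[w(\log w)_-]\le1/e$. Markov's inequality now gives
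\begin{equation}\label{eq:tail}
\bar\pi(\log w>s)\le\frac{\Lambda+1/e}s\quad(s>0),\qquad\text{and so}\qquad\bar\pi(\log w\le\Lambda+1)\ge\frac1{2\Lambda+2}.
\end{equation}

\subsection{The independent Metropolis--Hastings sampler}
\begin{proposition}\label{prop:imh}
The independent sampler with target $\bar\pi$ and proposal $\bar q$ has stationary acceptance rate at least $e^{-\Lambda-1}/(2\Lambda+2)^2$. Let $\varepsilon\in(0,\frac12)$ and $W:=\exp[(\Lambda+1)/\varepsilon]$. If the sampler starts from $\bar q$, then after $\lceil2W\log(1/\varepsilon)\rceil$ steps its law is within total variation distance $\varepsilon[3+2\log(1/\varepsilon)]$ of $\bar\pi$.
\end{proposition}
\begin{proof}
The acceptance rate is the mean of $\min\{1/w,1/w'\}$ over two independent draws from $\bar\pi$. The first claim thus follows from \eqref{eq:tail}.

Let $t$ be the number of steps and $A:=\{w\le W\}$. Then $\bar\pi(A^c)\le\varepsilon$ and $\bar q(A^c)\le\varepsilon/W$. The starting point and all $t$ proposals lie in $A$, except with probability at most $(t+1)\varepsilon/W\le\varepsilon[1+2\log(1/\varepsilon)]$. When they do, the chain coincides with the independent sampler for the target $\bar\pi(\cdot\mid A)$. That sampler has weights at most $2W$, so its kernel dominates $\bar\pi(\cdot\mid A)/(2W)$. After $t$ steps it is therefore within distance $e^{-t/(2W)}\le\varepsilon$ of its target, which in turn is within distance $\varepsilon$ of $\bar\pi$.
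\end{proof}

For fixed $\varepsilon$, the number of steps is polynomial in $d$ for Ising distributions with bounded $F$, and for $\beta$-dense functions with bounded $\beta$.

\subsection{Sampling to arbitrary accuracy}
The poor dependence on $\varepsilon$ can be removed by the backtracking walk of \citet{sinclair}, which turns rough estimates of normalizing constants into accurate samples. We count arithmetic operations, evaluations of elementary functions and uniform draws at unit cost. The \emph{size} of $f$ is $d$ plus its number of monomials.

\begin{theorem}\label{thm:sampler}
Given $f$, $\tau$, $\Lambda\ge\Lambda_\tau(f)$ and $\varepsilon\in(0,\frac12)$, one can sample from a distribution within total variation distance $\varepsilon$ of $\pi$, at a cost of $e^\Lambda$ times a fixed polynomial in the size of $f$ and $\log(1/\varepsilon)$. With $1/\varepsilon$ in place of $\log(1/\varepsilon)$, one can estimate $Z$ to relative error $\varepsilon$ with probability at least $\frac34$.

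The factor $e^\Lambda$ may be taken to be $(4d/F)^{F/2}$ for an Ising distribution with $0<F\le d$, and $e\,(ed)^{4\beta^2}$ for a $\beta$-dense function of any degree.
\end{theorem}
\begin{proof}
We may assume $\Lambda\le d$, since $\Lambda_1(f)=d\log2$.

\emph{Rough estimates.} Put $\eta:=1/(2\Lambda+2)$ and $W:=e^{\Lambda+1}$, and average $e^{f(x)}/q_u(x)=Zw$ over $\lceil40W/\eta\rceil$ independent draws from $\bar q$. By Markov's inequality, the average exceeds $10Z$ with probability at most $\frac1{10}$. The truncated weight $w\mathbf 1\{w\le W\}$ has mean $a\ge\eta$ by \eqref{eq:tail}, and variance at most $Wa$. By Chebyshev's inequality, the average is below $\eta Z/2$ with probability at most $\frac1{10}$. The median of $O(\log(1/\zeta))$ such averages is thus within a factor $R:=4\Lambda+10$ of $Z$, except with probability $\zeta$.

For a prefix $v\in\Sp^k$, let $Z_v$ be the sum of $e^f$ over the completions of $v$. Fixing components increases neither the dimension nor any $F_s$. The same method therefore gives an estimate $\hat Z_v$ within a factor $R$ of $Z_v$. For $k=d$ we use the exact value.

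\emph{The walk.} Suppose first that all estimates are within this factor. In the binary tree of prefixes, give the edge between $v$ and its parent the weight $\hat Z_v$, and run the lazy random walk with these weights from the root. Its stationary law is proportional to the volume of a vertex, that is, the total weight of the edges at that vertex. The volume of the whole tree is at most $2dRZ$. Hence the root has stationary mass at least $1/(2dR^2)$, and the leaves have total mass at least $1/(2dR)$. On the leaves, the stationary law is proportional to $\pi$.

In every cut of the tree, the side without the root is covered by the subtrees hanging from the cut edges. The subtree rooted at $v$ has volume at most $2dRZ_v\le2dR^2\hat Z_v$. The lazy walk therefore has conductance at least $1/(4dR^2)$, and its spectral gap is at least half the square of this number \citep{sinclair}. After $O(d^2R^4\log(dR/\varepsilon))$ steps, it is within distance $\varepsilon/(20dR)$ of stationarity. We run it $O(dR\log(1/\varepsilon))$ times and return the first endpoint that is a leaf. The output is within distance $\varepsilon/2$ of $\pi$.

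Each $\hat Z_v$ is computed with fresh randomness when it is first needed, and is then stored. Choose $\zeta$ as $\varepsilon/2$ divided by the maximal number of estimates needed. Except with probability $\varepsilon/2$, the run then agrees with one in which every failed estimate is replaced by the true value.

\emph{The normalizing constant.} We use the reduction of \citet{jvv}. For every $x$ we have $Z=e^{f(x)}/\prod_k\pi(x_k\mid x_{1:k-1})$. Choose $x_k$ successively as the more frequent value in a sample from the conditional distribution. With high probability every factor is at least $\frac13$, and polynomially many samples estimate each factor to relative error $\varepsilon/(3d)$.
\end{proof}

For Ising distributions, a cost of $d^{O(1+F)}$ already follows from the work of \citet{klr}, who apply a Gaussian transform to the outlying eigenvalues of $J$. Their method also covers many models with large $F$, but it relies on $f$ being quadratic. For dense interactions of higher order at arbitrary temperature, the polynomial-time guarantees known to us allow an additive error of $\varepsilon d$ in $\log Z$; see \citet{jain} and the references there.

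\subsection{The exponent cannot be of smaller order}
The randomized form of the exponential time hypothesis \citep{impagliazzo} states that, for some $c_0>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{c_0v})$. Under this hypothesis, maximizing piecewise linear functions of few variables is known to be hard in related settings \citep{froese}. We encode such a problem in the magnetizations of critical Curie--Weiss blocks.

\begin{theorem}\label{thm:eth}
Assume the randomized exponential time hypothesis. There is $c>0$ such that, for every sufficiently large fixed $F$, no randomized algorithm estimates $Z$ within a factor $2$ in time $O(d^{cF})$ for all Ising distributions with rational parameters of $O(\log d)$ bits and $\sum_{i,j}J_{ij}^2\le F$.
\end{theorem}
\begin{proof}
Put $p:=\lfloor F\rfloor-1$. Take a formula on $v$ variables, where $v$ is large and divisible by $p$. Split the variables into $p$ equal groups, so that an assignment is a point $z\in\{0,\dots,N-1\}^p$ with $N:=2^{v/p}$.

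A \emph{test} is a linear form $u$ on $\R^p$ together with a finite set $G$ of integers. For each group $a$, take the test with $u(z)=z_a$ and $G=\{0,\dots,N-1\}$. For each clause, with variables in the groups $a,a',a''$, take $u(z)=z_a+Nz_{a'}+N^2z_{a''}$, and let $G$ be the set of values of $u$ on assignments satisfying the clause. Define
\[
\Phi(z):=\sum_{(u,G)}\dist(u(z),G)^2 .
\]
A satisfying assignment has $\Phi=0$. If there is none, then $\Phi\ge1/(36N^4)$ on $\R^p$. Indeed, if every coordinate of $z$ is within $1/(6N^2)$ of that of an assignment, then a clause violated by this assignment has $\dist(u(z),G)\ge\frac12$.

For $G=\{g_0<g_1<\cdots\}$,
\[
-\dist(y,G)^2=\max_j(2g_jy-g_j^2)-y^2=Q_G(y)+\sum_{j\ge1}(g_j-g_{j-1})\Big|y-\frac{g_j+g_{j-1}}2\Big|,
\]
where $Q_G$ is a quadratic polynomial. It follows that
\[
-N^9\Phi(z)=Q(z)+\sum_{j=1}^s|\lambda_j(z)|
\]
with $Q$ quadratic, $\lambda_j$ affine and $s\le N^4$. All coefficients are at most $N^{C_0}$ in absolute value, for an absolute constant $C_0$.

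Put $L:=N^C$ for a large absolute integer $C$, and $n:=L^3$. Take $p$ groups of $n$ spins with sums $M_1,\dots,M_p$, and $s$ further spins $y_1,\dots,y_s$. With $z:=M/L^2$, define
\[
f:=\sum_{a=1}^p\frac{M_a^2}{2n}+Q(z)+\sum_{j=1}^sy_j\lambda_j(z).
\]
Up to a known additive constant, this is of the form \eqref{eq:ising} with $d\le N^{3C+1}$. The Frobenius norm of its interaction matrix is at most
\[
\sqrt p+2pN^{C_0}/L+N^{C_0}\sqrt{2sp/L}\le\sqrt{p+1}\le\sqrt F .
\]
Summing over the spins gives
\[
2^{-pn}Z=\sum_M e^{Q(z)}\prod_{j}2\cosh\lambda_j(z)\prod_{a}\omega(M_a),\qquad
\omega(M):=2^{-n}\binom n{(n+M)/2}e^{M^2/(2n)} .
\]
The entropy bounds for binomial coefficients give $(n+1)^{-1}e^{-M^4/n^3}\le\omega(M)\le1$, and we have $e^{|\lambda|}\le2\cosh\lambda\le2e^{|\lambda|}$.

A satisfying assignment $z$ corresponds to attainable sums $M=L^2z$ with $M_a^4/n^3\le N^4/L\le1$. In that case $2^{-pn}Z\ge[e(n+1)]^{-p}$. If the formula is unsatisfiable, then $2^{-pn}Z\le(n+1)^p\,2^{N^4}\exp(-N^5/36)$. For large $v$, an estimate within a factor $2$ separates the two cases.

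The model is constructed in time $d^{O(1)}=2^{O(v/p)}$, and $d^{cF}\le2^{2(3C+1)cv}$. This contradicts the hypothesis if $F$ is large and $c$ is small.
\end{proof}

\section{Discussion}
The logistic link suits the Ising distribution for a reason that does not depend on weak correlations. On the logistic scale the full conditionals are linear in the spins, and a linear function can be estimated from a random sample of its arguments. Corollary~\ref{cor:minimax} shows that the sampling error of this estimate accounts for the worst-case divergence of the whole family, and Proposition~\ref{prop:order} shows that a poor order can cost far more than unfitted parameters.

The bounds are informative only when $F$ is small compared with $d$. They give no polynomial guarantee for nearest-neighbour lattices or the Sherrington--Kirkpatrick model, where $F$ is proportional to $d$. Proposition~\ref{prop:imh} concerns a chain started from its proposal, and makes no claim about the worst starting point. Finally, the constant $\frac12$ is optimal for the divergence of the family, while Theorem~\ref{thm:eth} determines the best exponent over all algorithms only up to a constant factor.

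\end{document}
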